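# The Optimal Speed of System Identification by the Adaptive Projected Subgradient Method in Bounded-Degree Diffusion Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**— We determine how fast the diffusion adaptive projected subgradient method can identify a filter with $M$ taps when its cost functions, step sizes, and combination weights are chosen optimally. Each node receives one noiseless measurement and shares one estimate per iteration. The combination matrices have norm one and may have negative entries. Consider any connected graph of bounded degree, with spatially independent Gaussian inputs whose spectra are bounded above and away from zero. The largest fraction of the initial squared error that $T$ iterations can remove is, up to constant factors, $E\min\{1,TR(T^2)/M\}$, where $R(t)$ is the number of nodes that a random walk visits in time $t$. The regressors may have shift structure. On sufficiently large tori of dimension one, two, and at least three, the optimal identification time is therefore of order $M^{1/2}$, $(M\log M)^{1/3}$, and $M^{1/3}$, respectively. No topology lets the method beat $M^{1/3}$, and on the two-dimensional torus no algorithm with one-hop communication can beat it. By contrast, with prescribed nonnegative weights, diffusion NLMS needs order $M$ iterations, and diffusion affine projection of any order needs at least order $M^{1/2}$.

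**Index Terms**— adaptive projected subgradient method, diffusion networks, adaptive filtering, convergence speed, lower bounds, random walks

## I. INTRODUCTION

In a diffusion network, every node improves an estimate with its own measurements and then combines it with the estimates of its neighbors [1]–[4]. Cooperation of this kind is known to lower the steady-state error. It could also shorten the learning phase, because $N$ nodes collect $M$ equations in only $M/N$ iterations. The standard algorithms do not realize this gain. With convex combination weights, diffusion normalized least-mean-squares (NLMS) needs order $M$ iterations to identify $M$ taps, however large the network is.

Cavalcante, Yamada, and Mulgrew [1] brought the adaptive projected subgradient method (APSM) [5] to diffusion networks. Their recursion permits cost functions built from all past local data, step sizes up to two, and time-varying combination matrices of norm one that fix the consensus vectors. Under these conditions the network error never increases. For the data-reusing filter that they derive, they find that memory improves the steady state but leaves the convergence speed unchanged. This raises the question of how fast the general recursion can learn.

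We answer this question, up to constant factors, for noiseless identification on every connected graph of bounded degree, with Gaussian inputs satisfying Assumption 1 below. The best possible fraction of the squared error removed in $T$ iterations has the order of

$$F(T):=E\min\left\{1,\frac{T\,R(T^2)}{M}\right\}. \tag{1}$$

In words, a node can profit from the $T$ equations of as many nodes as a random walk visits in time $T^2$, and from no more. The impossibility part holds for arbitrary regressors and degrees, even if the parameters are chosen with knowledge of the unknown filter. The matching scheme uses the unmodified recursion, with weights that do not depend on the data. On a sufficiently large two-dimensional torus it needs order $(M\log M)^{1/3}$ iterations. This is within a factor of order $(\log M)^{1/3}$ of any algorithm, even one that forwards all raw data. Our constants are large, and the weights are designed from the whole graph, so the scheme establishes a limit and is not offered as a practical filter.

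We know of no earlier result that determines this dependence on $M$. Mean-square analyses such as [2], [3] treat given algorithms, and the distributed least-squares method of [6] exchanges matrices. The closest algorithm is accelerated projection-based consensus [7], which gains a square root of the condition number for a fixed linear system with a central node. Square-root gains are also known for relaxed alternating projections [8] and for network algorithms with momentum [9], [10]. Signed and time-varying combination weights are studied in [11], [12].

Several of our tools come from other fields. Alternating two reflections is the mechanism of Grover's search [13] and Szegedy's walk [14]. Our impossibility proof adapts the hybrid argument of [15], and a similar balance between stored data and search time gives the cube root in [16]. Elastic collisions are linked to such reflections in [17] and to finite reflection groups in [18]. The relation between random traps and the range of a walk is classical [19], and Lemma 4 uses a variational bound in the spirit of [20].

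Sect. II collects the tools. Sect. III gives a deterministic speed limit and the scheme. Sect. IV proves the law (1) and derives its consequences, including a bound for noisy data. Proofs are in the appendices.

## II. BASIC TOOLS

Let $\mathcal G$ be a connected undirected graph with $N$ nodes, degrees at most $\Delta$, and Laplacian $L$. An $N\times N$ matrix acts blockwise on $\mathbb R^{MN}$, and we omit the factor $\otimes I_M$. Thus $z^TLz$ is the sum of $\|z_k-z_l\|^2$ over all edges. Norms are Euclidean or spectral, $\mathbf 1$ is the vector of ones, and $\preceq$ is the semidefinite order. The positive constants $c,C$, and those hidden in $O(\cdot)$, $\lesssim$, and $\asymp$, depend only on $\Delta$ and on the numbers $a,b$ of Assumption 1, unless stated otherwise.

For $H\succeq0$ and $t>0$, define

$$D_t(e;H):=\min_z\left(\|e-z\|^2+t\,z^THz\right)=e^T\left[I-(I+tH)^{-1}\right]e. \tag{2}$$

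This quantity is nondecreasing in $t$.

Consider the continuous-time random walk that starts at a uniformly chosen node and crosses each incident edge at rate one. This walk is stationary. Let $R(t)$ be the number of distinct nodes visited in $[0,t]$, and let $\zeta_t$ be an independent exponential time with mean $t$. Each of the functions $\varphi(t)=ER(t)$ and $\varphi(t)=E\min\{1,\kappa R(t)\}$, $\kappa>0$, is nondecreasing and subadditive. Hence

$$\varphi(t')\le\lceil t'/t\rceil\varphi(t),\qquad \varphi(t)/3\le E\varphi(\zeta_t)\le2\varphi(t). \tag{3}$$

*Fact 1 (Feynman–Kac formula):* Let $V=\mathrm{diag}(V_1,\dots,V_N)$ have positive semidefinite $M\times M$ blocks. Then

$$N^{-1}(\mathbf 1\otimes h)^T[I+t(L+V)]^{-1}(\mathbf 1\otimes h)=E[h^TQh].$$

Here $Q$ is the time-ordered product of the matrices $\exp(-\ell V_k)$ over the successive stays of the walk in $[0,\zeta_t]$, where $k$ is the node and $\ell$ the duration of the stay.

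*Fact 2 (Two subspaces [21]):* Let $P_1,P_2$ be orthogonal projections, and let $J_1=2P_1-I$ and $J_2=2P_2-I$. If $P_1x=x$ and $P_1P_2x=(\cos^2\theta)x$, then $P_1(J_1J_2)^jx=\cos(2j\theta)x$ for all $j\ge0$.

*Fact 3 ([22, Theorem 1.4], which extends [23]):* Let $\xi_j$ be independent real random variables with finite support, let $v_j$ be vectors, and put $\sigma^2=\|\sum_j\mathrm{Var}(\xi_j)(v_jv_j^T)^2\|$. There are values $\hat\xi_j$ in the supports such that $\|\sum_j(\hat\xi_j-E\xi_j)v_jv_j^T\|\le4\sigma$.

## III. SPEED LIMIT AND PROPOSED SCHEME

### A. Problem formulation

*Definition 1:* A matrix $W\in\mathbb R^{N\times N}$ is *admissible* if $W\mathbf 1=\mathbf 1$, $\|W\|=1$, and $W_{kl}=0$ whenever $k\ne l$ are not adjacent.

An admissible matrix also satisfies $W^T\mathbf 1=\mathbf 1$. It may ignore some links or use them in one direction, so changing topologies within $\mathcal G$ are included.

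Stack the estimates $h_k[i]\in\mathbb R^M$ into $\psi[i]$. The recursion of [1, Theorem 1] is

$$\psi[i+1]=W[i]\big(\psi[i]-\Phi[i]\big),\qquad
\Phi_k[i]=\mu_k[i]\,\frac{\Theta_k[i](h_k[i])-\min\Theta_k[i]}{\|g_k[i]\|^2+\delta_k[i]}\,g_k[i]. \tag{4}$$

Here $W[i]$ is admissible, $\Theta_k[i]$ is convex, $g_k[i]$ is a subgradient at $h_k[i]$, $\mu_k[i]\in[0,2]$, and $\delta_k[i]\ge0$. We set $\Phi_k[i]=0$ if $g_k[i]=0$. The subgradient inequality gives

$$\|h_k[i]-\Phi_k[i]-y\|\le\|h_k[i]-y\|\quad\text{for every minimizer }y\text{ of }\Theta_k[i]. \tag{5}$$

Let $h^\star$ be the unknown vector and $e[i]:=\psi[i]-\mathbf 1\otimes h^\star$ the error. We describe the information of node $k$ by an orthogonal projection $\Pi_k$. The node cannot distinguish the points of $K_k:=h^\star+\ker\Pi_k$, so *we require every point of $K_k$ to minimize every cost that it uses*. Put $\Pi:=\mathrm{diag}(\Pi_1,\dots,\Pi_N)$.

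If the cost is the distance to $K_k$ and $\delta_k[i]=0$, the local step is the relaxed projection of [1, (9)]:

$$e_k\mapsto(I-\mu_k\Pi_k)e_k. \tag{6}$$

### B. A schedule of weights and step sizes

The scheme alternates two reflections. Since (4) has no auxiliary variables, these must be built from the estimates themselves.

*Definition 2:* A *particle* of mass $j$ is a set of $j$ nodes that hold the same estimate, called its value.

*Lemma 1:* Let $\mathcal Z$ be a connected set of nodes with $\Delta+2\le|\mathcal Z|=O(1)$. Each operation below can be performed exactly by $O(1)$ symmetric admissible matrices acting only within $\mathcal Z$, with all other estimates left unchanged.

(a) Replace the estimates of any subset of $\mathcal Z$ by their mean.

(b) Given disjoint particles in $\mathcal Z$ with masses $(1,1)$, $(1,2)$, $(1,3)$, or $(1,2,3)$, replace each value $x$ by $2\bar x-x$, where $\bar x$ is their mass-weighted mean.

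*Lemma 2:* A connected graph $\mathcal Q$ with degrees at most $d$ has a spanning subgraph $\mathcal Q'$ such that $L_{\mathcal Q'}\succeq L_{\mathcal Q}/(4d)$ and each edge of $\mathcal Q'$ can be assigned to one of its endpoints, with at most 384 edges per vertex.

*Proof:* Both lemmas are proved in Appendix I.

The number 384 does not depend on $d$. This is what leaves enough nodes to hold the particles in the following construction.

**Clusters.** Let $s:=7000+\Delta$ and assume $N\ge s$. In a rooted spanning tree, repeatedly remove a minimal descendant subtree with at least $s$ nodes. Attach any final remainder to the last subtree removed. This partitions the nodes into connected *clusters* with sizes between $s$ and $(\Delta+1)s$. Let $\mathcal Q$ be the adjacency graph of the clusters, whose degrees are $O(1)$, and take $\mathcal Q'$ from Lemma 2.

**Forks.** A *fork* consists of three inner particles of masses $1,2,3$ and three outer particles of mass one, so it occupies nine nodes. Each cluster has an ordered list of forks: a home fork, and one fork for each incident edge of $\mathcal Q'$. The home fork is stored in the cluster. Both forks of an edge are stored in the cluster to which that edge is assigned. Distinct forks use disjoint nodes, which is possible because $9+18\cdot384\le s$. The node that holds the third outer particle of a home fork is the *anchor* of its cluster. Let $\Pi_{\mathcal A}$ be $\Pi$ with the blocks of all other nodes set to zero.

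**Junctions.** We partition the particles in two ways. The *junctions of the first kind* are:

- the three inner particles of each fork;
- the second outer particle of a fork together with the first outer particle of the next fork in its list;
- the third outer particles of the two forks of each edge of $\mathcal Q'$;
- each remaining particle by itself, including each anchor.

The *junctions of the second kind* pair the $j$th inner particle of each fork with its $j$th outer particle.

Let $\mathcal X$ be the space of error vectors on the occupied nodes that are constant on each particle. Let $\mathcal X_1\subset\mathcal X$ consist of the vectors that are constant on each junction of the first kind and satisfy $\Pi_kx_k=0$ at every anchor $k$. Let $\mathcal X_2\subset\mathcal X$ consist of those that are constant on each junction of the second kind. Write $P_1,P_2$ for the orthogonal projections of $\mathcal X$ onto these subspaces and $J_1,J_2$ for the corresponding reflections. Let $P_0$ denote averaging within each cluster.

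Each of these five maps takes $O(1)$ iterations of (4). The anchors use (6), with $\mu_k=1$ for $P_1$ and $\mu_k=2$ for $J_1$, and all other step sizes are zero. Every junction lies in the union of one cluster and its neighbors, where Lemma 1 applies. Each such union contains $O(1)$ junctions and meets $O(1)$ other unions. A greedy coloring therefore divides the work into $O(1)$ batches on disjoint node sets.

*Algorithm 1 (One epoch with parameter $T$):* Let $n\ge1$ be the least integer with $2^n\ge T$.

1. Apply $P_0$.
2. Apply $P_1P_2P_1$.
3. For $j=1,\dots,n-1$, apply $P_1(J_1J_2)^{2^{j-1}}$.
4. Apply $P_0$.

*Theorem 1:* Let $T\ge1$ be an integer. For any projections $\Pi_k$ and any initial error $e[0]$, the following hold.

(a) *(Speed limit)* Every run of (4) as in Sect. III-A satisfies

$$\|e[0]\|^2-\|e[T]\|^2\le64\,D_{T^2}(e[0];L+\Pi).$$

(b) *(Achievability)* If $N\ge s$, then $r$ epochs of Algorithm 1 take $O(rT)$ iterations, and their final error $e'$ satisfies

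$$\|e[0]\|^2-\|e'\|^2\ge\frac{r}{r+C}\,D_{T^2}(e[0];L+\Pi_{\mathcal A}).$$

*Proof:* See Appendix II.

*Remark 1:* The asymptotic statements of [1] require $\delta_k[i]>0$, steps bounded away from $0$ and $2$, and strict contraction of disagreement. These can be imposed here. Replace each $W$ by $(1-\eta)W+\eta(I-L/(2\Delta))$, and move each effective step $\mu_k/(1+\delta_k)$ into $(0,2)$ by at most $\eta$. All factors are contractions, so $e[i]$ changes by at most $3\eta i\|e[0]\|$.

## IV. APPLICATION TO DISTRIBUTED SYSTEM IDENTIFICATION

### A. Estimation problem

At time $i\ge0$, node $k$ observes a regressor $u_k[i]\in\mathbb R^M$ and the measurement $d_k[i]=u_k[i]^Th^\star$. The regressors do not depend on $h^\star$, and $h_k[0]=0$.

A *diffusion APSM* is any instance of (4) in which $\Theta_k[i]$ is minimized by every vector that satisfies the equations of node $k$ at times $0,\dots,i$. This class contains Algorithms 1 and 2 of [1], diffusion NLMS, diffusion affine projection of any order, and their hyperslab variants. We measure performance by the normalized mean-square deviation

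$$\mathrm{MSD}[T]:=\sup_{\|h^\star\|=1}N^{-1}E\|e[T]\|^2,\qquad \mathrm{MSD}[0]=1.$$

*Assumption 1:* The regressor sequences of different nodes are independent. For fixed $0<a\le b$, one of the following holds at each node:

(i) $u_k[i]$ consists of the last $M$ samples of a zero-mean stationary Gaussian process whose power spectrum lies in $[a,b]$.

(ii) The $u_k[i]$ are independent zero-mean Gaussian vectors with covariances between $aI$ and $bI$.

Case (i) covers the autoregressive inputs simulated in [1]. We do not assume that the regressors are independent of the current estimates.

### B. Stochastic analysis of the learning speed

*Lemma 3:* Under Assumption 1, the projection $\Pi_k$ onto the span of $m\le M$ consecutive regressors satisfies $E\Pi_k\succeq pI$ with $p=a^2m/(3b^2M)$.

*Lemma 4:* Let $N\ge s$ and $t\ge1$, and let the $\Pi_k$ be independent with $E\Pi_k\succeq pI$, $p>0$. Put $G=(L+I/t)^{-1}$ and $V=\mathrm{diag}(1/G_{kk})$. There is $c_0\in(0,1]$, depending only on $\Delta$, such that with $\kappa=c_0p$,

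$$E\big\{[I+2t(L+\Pi_{\mathcal A})]^{-1}\big\}\preceq[I+t(L+\kappa V)]^{-1}. \tag{7}$$

Moreover, for any unit vector $h$ and any integer $n\ge1$, the number $\omega:=N^{-1}ED_{2t}(\mathbf 1\otimes h;L+\Pi_{\mathcal A})$ satisfies

$$\omega\ge\tfrac18E\min\{1,\kappa R(\zeta_t)\},\qquad
1-\omega\le\Pr\{R(\zeta_t)<n\}+\frac1{1+\kappa n}. \tag{8}$$

*Proof:* Both lemmas are proved in Appendix III.

We can now state the main result, with $F$ as in (1).

*Theorem 2 (Optimal learning speed):* Let $M,T\ge1$ be integers.

(a) For any graph and any regressors, every diffusion APSM satisfies

$$\mathrm{MSD}[T]\ge1-\min\{256F(T),\ 64T^3/M\}.$$

(b) Under Assumption 1, some diffusion APSM satisfies

$$\mathrm{MSD}[T]\le1-cF(T).$$

(c) Under Assumption 1, for every $\varepsilon>0$ there is an integer $C_\varepsilon$, depending only on $\varepsilon,\Delta,a,b$, such that some diffusion APSM satisfies

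$$\mathrm{MSD}[C_\varepsilon T]\le\varepsilon+\Pr\{TR(T^2)<M\}.$$

The schemes in (b) and (c) use only relaxed projections and symmetric matrices. Their weights and step sizes do not depend on the data.

*Proof:* See Appendix IV.

For $\varepsilon\in(0,1)$, let $T_\varepsilon$ be the least $T$ for which some diffusion APSM has $\mathrm{MSD}[T]\le\varepsilon$.

*Corollary 1 (Identification time):* Let Assumption 1 hold and let $\mathcal G$ be vertex-transitive. With constants that may also depend on $\varepsilon$,

$$T_\varepsilon\asymp T_*:=\min\{T\ge1:\ T\,ER(T^2)\ge M\}.$$

In particular, on the $d$-dimensional torus $(\mathbb Z/n\mathbb Z)^d$ with $n\ge3$ and $M\ge2$,

$$T_\varepsilon\asymp\frac MN+\begin{cases}M^{1/2},&d=1,\\ (M\log M)^{1/3},&d=2,\\ M^{1/3},&d\ge3.\end{cases}$$

*Proof:* See Appendix IV.

### C. Comparisons and noisy measurements

*Proposition 1:* The following hold for arbitrary regressors.

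(a) *(Nonnegative weights)* Suppose that the $W[i]$ are entrywise nonnegative and the local steps have the form $e_k\mapsto(I-B_k[i])e_k$, where $0\preceq B_k[i]\preceq2I$ and $\mathrm{tr}\,B_k[i]\le2q$ for $i<T$. If these matrices do not depend on $h^\star$, then $\mathrm{MSD}[T]\ge1-4qT/M$.

(b) *(Arbitrary algorithms)* On the $d$-dimensional torus, any algorithm that learns $h^\star$ only through the measurements, with messages of unlimited size traveling one hop per iteration, satisfies $\mathrm{MSD}[T]\ge1-T\min\{N,(2T+1)^d\}/M$.

*Proof:* See Appendix V.

With prescribed steps and nonnegative weights, part (a) applies with $q=1$ to diffusion NLMS and to [1, Algorithm 2] with any forgetting factor. These filters therefore need order $M$ iterations. It applies with $q=T$ to affine projections of any order, which need at least order $M^{1/2}$ iterations on every network. Negative weights are thus necessary for prescribed relaxed projections to reach the exponent $1/3$.

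Part (b) shows that the time in Corollary 1 is optimal among all algorithms on the ring. On the two-dimensional torus it is optimal up to a factor of order $(\log M)^{1/3}$.

*Proposition 2 (Noise):* Let Assumption 1 hold, and add to the measurements zero-mean noise of variance at most $\sigma_v^2$, independent of the regressors. For every $\varepsilon>0$ there are $c_\varepsilon>0$ and an integer $C_\varepsilon$, depending only on $\varepsilon,\Delta,a,b$, with the following property. If $T\le c_\varepsilon\sqrt M$, then (4), with suitable weights and relaxed projections onto the noisy equations, achieves

$$\mathrm{MSD}[C_\varepsilon T]\le\varepsilon+\Pr\{TR(T^2)<M\}+C_\varepsilon\sigma_v^2\,T^3/M.$$

*Proof:* See Appendix V.

At the time scale $T\asymp M^{1/3}$, the noise is therefore amplified by a factor that does not grow with $M$ or $N$.

*Remark 2 (Finite memory):* Let case (ii) of Assumption 1 hold at all nodes, let $\mathcal G$ be vertex-transitive with $N\ge s$, and let $q\le M$. Repeatedly collect $q$ fresh equations and run one epoch with parameter $2q$. Each cycle takes $O(q)$ iterations, and its data are independent of its initial error. By (12) below, $tV=ER(\zeta_t)I$. Hence (7) with $t=q^2$ and Theorem 1(b) show that each cycle multiplies the mean-square error by at most

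$$1-c\min\{1,q\,ER(q^2)/M\}.$$

On tori with $d\ge3$, $q^3\le M$, and $q^2\le N$, the error thus decays exponentially at a rate of at least $cq^2/M$ per iteration. The gain from reusing $q$ equations is quadratic in $q$, whereas in Proposition 1(a) it is at most linear.

## V. CONCLUSION

For noiseless identification on bounded-degree graphs with the Gaussian inputs of Assumption 1, the best learning speed of the diffusion APSM is determined, up to constants, by the range of a random walk at the squared time. Data reuse and negative weights together reduce the identification time from order $M$ to as little as order $M^{1/3}$, while preserving monotone approximation. No topology permits a smaller order within this method. It remains open to attain these speeds with small constants, with locally designed weights, or on changing topologies.

## APPENDIX I
## PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* We use matrices $I-L_w$, where $L_w$ is the Laplacian of a weighted path. Such a matrix is admissible if $0\preceq L_w\preceq2I$. A single edge may carry any weight in $[0,1]$, and weight one swaps two estimates. Thus any permutation within $\mathcal Z$ takes $O(1)$ steps. A spanning tree of $\mathcal Z$ is not a star, so it contains a path on four nodes. We move estimates to this path, operate on them, and move them back.

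(a) Number the estimates $1,\dots,n$. For $j=2,\dots,n$, mix estimates $1$ and $j$ with edge weight $1/j$. Estimate $1$ now equals the mean. The sum is preserved, so the other estimates have that same mean, and we repeat the procedure on them.

(b) Masses $(1,1)$ require a swap. For $(1,2)$, put the light particle in the middle of a three-node path with both weights $2/3$. The eigenvalues of $L_w$ are $0,2/3,2$, and the last has eigenvector $(1,-2,1)$. Hence $I-L_w$ performs the reflection.

For $(1,3)$, the deviations from the mean are $(9,-3,-3,-3)$ times a common vector. The $(1,2)$ operation on the first three entries gives $(-7,5,5,-3)$. Arrange these as $v=(5,-7,5,-3)$ on a four-node path with weights $5/6,\,1/3,\,3/4$. Direct multiplication gives $L_wv=2v$. Changing the signs of alternate coordinates makes $L_w$ entrywise nonnegative and $v$ positive, so $2$ is the largest eigenvalue. Thus $I-L_w$ is admissible and produces $(7,-5,-5,3)$ in the earlier order. A second $(1,2)$ operation on the first three entries gives $(-9,3,3,3)$, as required.

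For $(1,2,3)$, work in each coordinate with the inner product $\sum_jjx_jy_j$ on $\mathbb R^3$. The $(1,2)$ and $(1,3)$ operations are reflections with normals $(1,-\tfrac12,0)$ and $(1,0,-\tfrac13)$. These have squared lengths $3/2$ and $4/3$ and inner product one, so they meet at $45^\circ$. The product of the reflections fixes the constants and rotates their orthogonal complement by $90^\circ$. Its square is the required map. ∎

*Proof of Lemma 2.* For an edge $f$ with incidence vector $b_f$, let $a_f=(L_{\mathcal Q}^\dagger)^{1/2}b_f$ and $r_f=\|a_f\|^2$. Since $\|L_{\mathcal Q}\|\le2d$, we have $r_f\ge1/d$. By Kirchhoff's theorem [24, Ch. 4], $r_f$ is the probability that $f$ belongs to a uniform spanning tree.

Fix a root. For an endpoint $x$ of $f$, let $\pi_{f,x}$ be the probability that $f$ is the first edge on the tree path from $x$ to the root. Then $\sum_x\pi_{f,x}=r_f$ and $\sum_f\pi_{f,x}\le1$. Take independent $\xi_{f,x}\sim\mathrm{Binomial}(256,\pi_{f,x})$ and set

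$$v_{f,x}=\frac1{16}\begin{bmatrix}a_f/\sqrt{r_f}\\ \chi_x\end{bmatrix},$$

where $\chi_x$ is the coordinate vector of $x$. The positive semidefinite matrix $\sum E[\xi_{f,x}]v_{f,x}v_{f,x}^T$ has two diagonal blocks: the projection onto $\mathbf 1^\perp$, and a diagonal matrix with entries at most one. Its norm is therefore at most two. Since $\|v_{f,x}\|^2=2/256$ and $\mathrm{Var}\,\xi_{f,x}\le E\xi_{f,x}$, Fact 3 applies with $\sigma^2\le1/64$. It gives outcomes $\hat\xi_{f,x}$ with deviation at most $1/2$.

Keep $f$ if some $\hat\xi_{f,x}>0$, and assign it to one such $x$. The second block gives $\sum_f\hat\xi_{f,x}\le384$. The first block gives

$$\sum_f\frac{\sum_x\hat\xi_{f,x}}{256\,r_f}\,b_fb_f^T\succeq\tfrac12L_{\mathcal Q}.$$

Each coefficient is at most $2d$, which proves the claim. ∎

## APPENDIX II
## PROOF OF THEOREM 1

*Part (a).* Let $W$ be admissible. Its rows and columns have norm at most one and sum to one. The Cauchy–Schwarz inequality, applied to $((I-W)z)_k=\sum_lW_{kl}(z_k-z_l)$, gives $\|(I-W)z\|^2\le2z^TLz$. The same holds for $W^T$. Also,

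$$0\le z^T(I-W)z=\sum_{\text{edges }\{k,l\}}\tfrac12(W_{kl}+W_{lk})\|z_k-z_l\|^2\le z^TLz.$$

Let $z$ attain the minimum in $\rho^2:=D_{T^2}(e[0];L+\Pi)$, and put $y=(I-\Pi)z$. Then $\|e[0]-z\|\le\rho$, $z^TLz\le\rho^2/T^2$, and $\|y-z\|\le\rho/T$. Using $\|I-W\|\le2$, we obtain

$$\|e[0]-y\|\le2\rho,\qquad \|(I-W)y\|,\ \|(I-W^T)y\|\le\frac{4\rho}T,\qquad y^T(I-W)y\le\frac{6\rho^2}{T^2}. \tag{9}$$

Write $\tilde e[i]=e[i]-\Phi[i]$. By (5), $\|\tilde e[i]-y'\|\le\|e[i]-y'\|$ for all $y'\in\ker\Pi$. Taking for $y'$ all real multiples of $y$ shows that $y^T\Phi[i]=0$. Moreover,

$$\|e[i+1]-y\|\le\|\tilde e[i]-y\|+\|(I-W[i])y\|\le\|e[i]-y\|+4\rho/T.$$

Thus $\|\tilde e[i]-y\|\le6\rho$ for $i<T$, and (9) gives

$$y^T(e[i]-e[i+1])=y^T(I-W[i])y+y^T(I-W[i])(\tilde e[i]-y)\le30\rho^2/T.$$

Summing over $i<T$, we conclude that

$$\|e[0]\|^2-\|e[T]\|^2\le\|e[0]-y\|^2+2y^T(e[0]-e[T])\le64\rho^2.$$

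*Part (b).* Put $\tau=2^n\in[T,2T]$. An epoch takes $O(\tau)$ iterations. Let $\Gamma$ be the map on $\mathcal X$ performed by steps 2 and 3. It vanishes on $\mathcal X_1^\perp$. By Fact 2, it multiplies an eigenvector of $P_1P_2P_1$ in $\mathcal X_1$, with eigenvalue $\cos^2\theta$ and $\theta\in[0,\pi/2]$, by

$$\gamma(\theta)=\cos^2\theta\prod_{j=1}^{n-1}\cos(2^j\theta)=\frac{\sin\tau\theta}{\tau\tan\theta},$$

where the endpoints are understood as limits. In particular, $\Gamma$ is symmetric. The elementary inequalities $(\sin x/x)^2\le(1+x^2/3)^{-1}$ and $\sin\theta\le\theta\le\tan\theta$ give

$$\gamma(\theta)^2\le\left(1+\tfrac13\tau^2\sin^2\theta\right)^{-1}.$$

The numbers $\sin^2\theta$ are the eigenvalues of the form $\|x-P_2x\|^2$ on $\mathcal X_1$. Hence (2) yields, for every $v\in\mathcal X$,

$$\|v\|^2-\|\Gamma v\|^2\ge\min_{x\in\mathcal X_1}\left(\|v-x\|^2+\tfrac13\tau^2\|x-P_2x\|^2\right). \tag{10}$$

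Each particle lies in one cluster, so the restriction of $P_0e$ to the occupied nodes belongs to $\mathcal X$. The epoch is therefore the symmetric contraction $S=P_0(\Gamma\oplus I)P_0$, where $I$ acts on the unoccupied nodes.

Fix $e$, let $v$ be this restriction of $P_0e$, and let $x$ attain the minimum in (10). Define $z\in\mathbb R^{MN}$ by copying the value of $x$ at each anchor to its whole cluster. Then $\Pi_{\mathcal A}z=0$. The vector $P_0e-z$ is constant on clusters and agrees with $v-x$ at the anchors, so $\|P_0e-z\|^2\lesssim\|v-x\|^2$.

Let $\hat z$ list the anchor values. We claim that

$$z^TLz\lesssim\hat z^TL_{\mathcal Q}\hat z\lesssim\hat z^TL_{\mathcal Q'}\hat z\lesssim\|x-P_2x\|^2. \tag{11}$$

The first inequality holds because two clusters share $O(1)$ edges, and the second is Lemma 2. For the third, the anchors at the ends of an edge of $\mathcal Q'$ are connected by a chain of $O(1)$ junctions through their two lists of forks. Each junction lies on $O(1)$ such chains. The vector $x$ is constant on junctions of the first kind. Its squared difference across a junction of the second kind is at most twice that junction's contribution to $\|x-P_2x\|^2$. The Cauchy–Schwarz inequality now gives (11).

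Combining these estimates,

$$D_{T^2}(e;L+\Pi_{\mathcal A})\le\|e-z\|^2+T^2z^TLz\lesssim\|e-P_0e\|^2+\|v\|^2-\|\Gamma v\|^2\le\|e\|^2-\|Se\|^2.$$

Equivalently, $I-S^2\succeq cB$, where $B=I-[I+T^2(L+\Pi_{\mathcal A})]^{-1}$ and $0\preceq B\preceq I$. Since $x^r\le[1+r(1-x)]^{-1}$ on $[0,1]$ and inversion reverses the semidefinite order,

$$S^{2r}\preceq[I+r(I-S^2)]^{-1}\preceq(I+crB)^{-1}\preceq I-\frac{cr}{1+cr}B.$$

Evaluating at $e[0]$ completes the proof. ∎

## APPENDIX III
## PROOFS OF LEMMAS 3 AND 4

*Proof of Lemma 3.* Let $U$ have the regressors $u_1^T,\dots,u_m^T$ as rows. Put $Y=U^TU$ and $\Sigma_{ij}=Eu_iu_j^T$. In both cases of Assumption 1,

$$EY\succeq amI,\qquad\|\Sigma_{ij}\|\le b,\qquad aMI\preceq E[UU^T]\preceq bMI.$$

For a unit vector $x$, the Gaussian fourth-moment formula gives

$$E\|Yx\|^2=\sum_{i,j}\left[x^T\Sigma_{ii}\Sigma_{jj}x+x^T\Sigma_{ij}^2x+(x^T\Sigma_{ij}x)\,\mathrm{tr}\,\Sigma_{ij}\right].$$

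The first two terms contribute at most $2m^2b^2$. The third contributes the trace of the product of $E[UU^T]$ and the covariance matrix of $Ux$, which is at most $mMb^2$. Thus $E[Y^2]\preceq3b^2mMI$. Since $2y-y^2\le1$ for all real $y$, we have $\Pi_k\succeq2\alpha Y-\alpha^2Y^2$ for every $\alpha$. Take expectations with $\alpha=a/(3b^2M)$. ∎

*Proof of Lemma 4.* Let $A=L+I/(2t)$, so that $A^{-1}\preceq2G$. Let $V'$ be diagonal, with $V'_k=p/(1+2G_{kk})$ at anchors and zero elsewhere. For any $f$ and any $y$ in the range of $\Pi_{\mathcal A}$,

$$f^T(A+\Pi_{\mathcal A})^{-1}f=\max_x\left(2f^Tx-x^TAx-\|\Pi_{\mathcal A}x\|^2\right)\le(f-y)^TA^{-1}(f-y)+\|y\|^2.$$

Put $x=(A+V')^{-1}f$ and $w=V'x$, and choose $y_k=\Pi_k(E\Pi_k)^{-1}w_k$. These blocks are independent, with $Ey_k=w_k$ and $E\|y_k\|^2\le\|w_k\|^2/p$. The expectation of the right side is therefore at most

$$(f-w)^TA^{-1}(f-w)+\sum_k\frac{1+2G_{kk}}p\|w_k\|^2=x^T(A+V')x.$$

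Hence $E[(A+\Pi_{\mathcal A})^{-1}]\preceq(A+V')^{-1}$.

We next compare $V'$ with $V$. We have

$$G_{kk}^{1/2}=\max\{|x_k|:x\in\mathbb R^N,\ x^T(L+I/t)x\le1\}.$$

This implies $G_{kk}\ge1/(\Delta+1)$. It also implies $G_{ll}^{1/2}\le G_{kk}^{1/2}+O(1)$ if $l$ is the anchor of the cluster of $k$. Consequently $p/G_{kk}\lesssim V'_l\le1$, and

$$px_k^2/G_{kk}\lesssim V'_lx_l^2+(x_k-x_l)^2.$$

Summing over $k$ gives $c_0pV\preceq L+V'$ for a suitable $c_0$. Thus $L+\kappa V\preceq2(L+V')$, and (7) follows.

By (7) and Fact 1, $1-\omega\le E\exp(-\kappa\sum_k\ell_k/G_{kk})$, where $\ell_k$ is the time spent at $k$ before $\zeta_t$. Write $R=R(\zeta_t)$. On $\{R\ge j\}$, let $Z_j$ be $\ell_k/G_{kk}$ for the $j$th node discovered. For a walk started at $k$, the time $\ell_k$ is exponential with mean $G_{kk}$. By the strong Markov property, $Z_j$ is therefore exponential with mean one, conditionally on $R\ge j$. We do not need the $Z_j$ to be independent.

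On $\{R\ge n\}$, convexity gives $\exp(-\kappa\sum_{j\le n}Z_j)\le n^{-1}\sum_{j\le n}\exp(-\kappa nZ_j)$. Taking expectations proves the second inequality in (8).

For the first, take $n=\lceil1/\kappa\rceil$ and $Z=\sum_{j\le\min(n,R)}Z_j$. Then $EZ=E\min(n,R)$, and $E[Z^2]\le2nEZ$ by the Cauchy–Schwarz inequality. Since $\kappa\ge1/(2n)$,

$$\omega\ge1-Ee^{-Z/(2n)}\ge\frac{EZ}{2n}-\frac{E[Z^2]}{8n^2}\ge\frac{EZ}{4n}\ge\tfrac18E\min\{1,\kappa R\}.\qquad∎$$

## APPENDIX IV
## PROOFS OF THEOREM 2 AND COROLLARY 1

*Part (a).* Fix the regressors, and let $\Pi_k$ project onto the span of $u_k[0],\dots,u_k[T-1]$. Theorem 1(a) applies with $e[0]=-\mathbf 1\otimes h^\star$. We average over the $M$ coordinate vectors as choices of $h^\star$.

In Fact 1 with $V=\Pi$, the product $Q$ is a contraction. It fixes every vector orthogonal to the regressors of the visited nodes. Thus $I-Q$ has norm at most two and rank at most $\min\{M,TR(\zeta_{T^2})\}$. By (3), the average of $N^{-1}D_{T^2}(e[0];L+\Pi)$ is

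$$M^{-1}E\,\mathrm{tr}(I-Q)\le2E\min\{1,TR(\zeta_{T^2})/M\}\le4F(T).$$

Choosing $z=e[0]$ in (2) bounds the same average by $T^2(MN)^{-1}\sum_k\mathrm{tr}\,\Pi_k\le T^3/M$. Taking expectations over the regressors proves (a).

*Part (b).* Let $C_1$ be an integer such that, for every $T'\ge1$, an epoch with parameter $2T'$ and $T'$ further iterations together take at most $C_1T'$ iterations.

If $N<s$ or $T<C_1$, let each node project once onto its first $m=\min\{T,M\}$ equations, without communicating. Lemma 3 gives $1-\mathrm{MSD}[T]\gtrsim m/M$. In these cases $ER(T^2)\le\min\{N,1+\Delta T^2\}=O(1)$, so $F(T)\lesssim m/M$.

Otherwise put $T'=\lfloor T/C_1\rfloor$, $m=\min\{T',M\}$, and $t=T'^2$. Collect $m$ equations per node while leaving the estimates at zero. Then run one epoch with parameter $2T'$ on these equations, and remain idle until time $T$. Theorem 1(b), Lemmas 3 and 4, and (3) give

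$$1-\mathrm{MSD}[T]\gtrsim E\min\{1,mR(t)/M\}=F(T')\gtrsim F(T).$$

*Part (c).* Let $\Lambda\ge s$ be a large integer. If $\Lambda T\ge M$, each node projects onto its first $M$ equations. These determine $h^\star$ almost surely, because their determinant is a nonzero polynomial in a nondegenerate Gaussian vector. If $\Lambda T<M$ and $N<s$, the probability in the statement equals one, and there is nothing to prove.

In the remaining case, collect $m=\Lambda T$ equations and run $\Lambda$ epochs with parameter $2\Lambda T$. This takes $O(\Lambda^2T)$ iterations. Apply (8) with $t=\Lambda^2T^2$ and $n=\lceil M/T\rceil$. Then $\kappa n\ge c\Lambda$ and $\Pr\{\zeta_t<T^2\}\le\Lambda^{-2}$. By Theorem 1(b), the final MSD is at most

$$\frac C{\Lambda+C}+\frac1{1+c\Lambda}+\frac1{\Lambda^2}+\Pr\{TR(T^2)<M\}.$$

Choose $\Lambda$ so that the first three terms sum to at most $\varepsilon$. ∎

*Proof of Corollary 1.* For $1\le T<T_*$, we have $F(T)\le T\,ER(T^2)/M\le T/(T_*-1)$. Theorem 2(a) therefore gives $T_\varepsilon\gtrsim(1-\varepsilon)T_*$.

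By transitivity, the law of $R(t)$ does not depend on the starting node. Ordering pairs of visited nodes by their hitting times and using the strong Markov property gives $E[R(t)^2]\le2(ER(t))^2$. The Paley–Zygmund inequality then yields $\Pr\{R(t)\ge ER(t)/2\}\ge1/8$. For $T=jT_*$ with an integer $j\ge2$, split $[0,T^2]$ into $j^2$ equal intervals. The Markov property gives

$$\Pr\{TR(T^2)<M\}\le(7/8)^{j^2}.$$

Theorem 2(c), applied with $\varepsilon/2$ and large $j$, proves the upper bound.

Finally, the walk from $k$ hits $l$ before $\zeta_t$ with probability $G_{kl}/G_{ll}$, and $\sum_lG_{kl}=t$. On a vertex-transitive graph this gives

$$ER(\zeta_t)=t/G_{kk},\qquad G_{kk}=N^{-1}\sum_j(\lambda_j+1/t)^{-1}, \tag{12}$$

where the $\lambda_j$ are the eigenvalues of $L$. On the torus they are $\sum_{i=1}^d(2-2\cos(2\pi j_i/n))$. For $t\ge2$, separating the zero eigenvalue and comparing the remaining sum with an integral gives the standard estimates

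$$ER(t)\asymp\min\{N,\sqrt t\},\qquad\min\{N,t/\log t\},\qquad\min\{N,t\}$$

for $d=1$, $d=2$, and $d\ge3$, respectively. Solving $T\,ER(T^2)\ge M$ completes the proof. ∎

## APPENDIX V
## PROOFS OF PROPOSITIONS 1 AND 2

*Proof of Proposition 1.* (a) Expanding the recursion gives $e_k[T]=-Q_kh^\star$, where $Q_k$ is a convex combination of products of $T$ contractions $I-B_l[i]$. By telescoping, each product differs from $I$ by at most $2qT$ in trace norm. Hence $\mathrm{tr}\,Q_k\ge M-2qT$. Now use $\|Q_kh\|^2\ge2h^TQ_kh-1$ for unit $h$, and average over the coordinate vectors.

(b) The estimate of a node at time $T$ depends on at most $n=T\min\{N,(2T+1)^d\}$ measurements. Draw $h^\star$ uniformly from the unit sphere. Given the regressors and these measurements, the component of $h^\star$ orthogonal to the corresponding regressors has mean zero. Its expected squared norm, which is at least $1-n/M$, is therefore a lower bound on the mean-square error. ∎

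*Proof of Proposition 2.* Follow the proof of Theorem 2(c), with $c_\varepsilon$ small enough that $m=\Lambda T<M$. If $N<s$, the probability in the statement is one and the idle scheme suffices. Otherwise use the same schedule, but let an anchor keep its data matrix $U$ only on the event $\Omega=\{UU^T\succeq(aM/2)I\}$. Off this event it sets $\Pi_k=0$.

Each entry of $UU^T$ has variance at most $2Mb^2$. Chebyshev's inequality for the Frobenius norm gives

$$\Pr(\Omega^c)\le\frac{8b^2m^2}{a^2M}\le\frac1{12}$$

if $c_\varepsilon$ is small enough. The Gaussian quadratic form $x^TYx$ has second moment at most $3(E[x^TYx])^2$. By the Cauchy–Schwarz inequality, $E[Y1_\Omega]\succeq(am/2)I$. The proof of Lemma 3, with $\alpha$ halved, now gives $E\Pi_k\succeq(p/4)I$. Thus the bound of Theorem 2(c) still holds for the noiseless part of the error, with $\Lambda$ chosen for this value of $p$.

With a noise vector $v_k\in\mathbb R^m$, the local step becomes $e_k\mapsto(I-\mu_k\Pi_k)e_k+\mu_kw_k$. Here $w_k=U^\dagger v_k1_\Omega$ at anchors, $w_k=0$ elsewhere, and

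$$E\|w_k\|^2\le\frac{2m\sigma_v^2}{aM}.$$

All linear factors are contractions, so after $T''=O(\Lambda^2T)$ iterations the noise adds a vector of norm at most $2T''\|w\|$. This vector has mean zero given the regressors. It therefore adds at most $8T''^2m\sigma_v^2/(aM)=O(\Lambda^5\sigma_v^2T^3/M)$ to the MSD. ∎
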